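# Provable Benefits of Convexity: Adversarial Imitation Learning without Strategic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for adversarial imitation learning (AIL) with general function approximation typically solve a reinforcement learning problem along the way. They therefore use optimism and pay for an eluder-type dimension. We show that this cost disappears when the Bellman-complete value class is convex. Let the class be the convex hull of $M$ functions, and let the expert be arbitrary, with expected cost $L$. From $N$ demonstrations and $K$ reward-free episodes, our algorithm, Forward Value Matching, attains imitation gap $\widetilde{\mathcal O}(\sqrt{L\Gamma}+\Gamma)$, where $\Gamma=\mathrm{poly}(H)\log M\,(1/N+1/K)$ and $H$ is the horizon. It needs no eluder dimension, coverage condition, policy class or reward class, and it extends to state-only demonstrations. With a quadratic regularizer and ordinary covering numbers, we obtain $\widetilde{\mathcal O}(1/K+1/N)$ rates for the reward-regularized gap and for the true gap to an optimal expert. We also prove that no ingredient can be dropped. On one convex family, demonstrations alone and interaction alone each require $2^{\Omega(H)}$ samples, while $\mathrm{poly}(H)$ of both suffice. Without convexity, even their combination can require $2^{\Omega(H)}$.

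## 1 Introduction

Imitation learning is attractive for two reasons. Demonstrations specify a task whose reward is hard to write down, and they show how to reach states that trial and error would rarely find. AIL combines demonstrations with interaction by training a policy against a learned discriminator (Syed and Schapire, 2007; Ho and Ermon, 2016).

The theory of AIL mainly captures the first reason. In the general-function-approximation results of Xu et al. (2024), Li et al. (2026) and Zhou et al. (2026), demonstrations are used to learn a reward. That reward is then passed to an optimistic reinforcement learning (RL) routine. Zhou et al. show that regularization accelerates this scheme to $\widetilde{\mathcal O}(1/K+1/N)$ on a regularized objective. In all three results, the interaction bound contains an eluder-type dimension. The bounds are therefore informative only when the task could also be solved by RL with a known reward.

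One might hope to avoid exploration by learning offline. Existing offline guarantees, however, require a model of the expert's policy or of the values of the learner's own policies. Neither follows from Bellman completeness, the usual assumption in model-free AIL. This leaves a basic question:

> *Under Bellman completeness, when can demonstrations replace exploration?*

We show that convexity of the value class is sufficient, and that completeness without it is not.

**Imitation without strategic exploration.** Theorem 1 bounds the unregularized imitation gap for any expert, given only a convex Bellman-complete class. The rate is $N^{-1/2}+K^{-1/2}$ in general and $1/N+1/K$ when the expert's cost is small. Errors in completeness enter additively, with no dimension factor. For linear and kernel classes, Theorem 3 gives an efficient, dimension-free version.

**Fast rates without an eluder dimension.** Theorem 2 gives the $\widetilde{\mathcal O}(1/K+1/N)$ rate for the reward-regularized objective of Zhou et al. It uses no bonuses and allows state-only demonstrations. Corollary 2 gives this rate for the true gap to any optimal expert whose actions are observed.

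**Exponential separations.** Theorem 4 exhibits a family on which our algorithm is exponentially more efficient than every offline imitation method and every online RL method, even when the reward is known. It also shows that Theorem 1 is false for nonconvex complete classes.

## 2 Related Work

Table 1 compares the assumptions of the closest guarantees.

**Table 1.** Assumptions under general function approximation.

| Method | Expert | Representation | Further requirement |
|---|---|---|---|
| Log-loss cloning (Foster et al., 2024) | In a known class | Policy class | Expert actions |
| Moulin et al. (2025) | Arbitrary | $Q^\pi$ realizability | Expert actions |
| Viano et al. (2026) | Arbitrary | $Q^{\pi^E}$ realizability | Expert queries |
| FAIL (Sun et al., 2019) | In a known class | Completeness for the expert's operator | Few actions |
| MB-AIL (Li et al., 2026) | In a known class | Model class | Eluder dimension |
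| Xu et al. (2024); Zhou et al. (2026) | Arbitrary | Bellman completeness | Eluder-type dimension |
| **This paper** | **Arbitrary** | **Bellman completeness** | **Convexity; expert actions or few actions** |

**Forward training.** Learning one time step after another goes back to Ross and Bagnell (2010). The closest work to ours is FAIL, which matches the expert's state distribution step by step. Song et al. (2024) build on it for hybrid RL. We use the same forward structure. FAIL's analysis compares with the expert's own policy, so it needs that policy to lie in a small class and the discriminators to be closed under its Bellman operator. We compare with greedy policies instead, which removes both assumptions on the expert.

**Sources of our tools.** Multiplicative weights against a best response is the method of Syed and Schapire (2007). Joshi et al. (2026) obtain optimistic rates from such updates in one-step problems. Using expert-side and learner-side curvature to absorb the two sampling errors is the idea of Zhou et al. (2026), whose regularizer comes from Al-Hafez et al. (2023). The hidden-leaf tree in our lower bounds is standard (Krishnamurthy et al., 2016). Viano et al. (2026) separate offline imitation from imitation with expert queries. Our separation uses interaction with the environment only.

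**Inherent Bellman error.** With $d$ linear features, online RL amplifies approximation error by a factor of order $\sqrt d$ (Du et al., 2020; Zanette et al., 2020). Offline RL with single-policy coverage pays the square root of the inherent Bellman error (Golowich and Moitra, 2024). Our bounds incur neither loss.

## 3 Preliminaries

Consider an episodic MDP with countable state space, $A$ actions, horizon $H$, and unknown initial distribution and transitions $P_h$. For a reward $r$, let $J_r(\pi)=\mathbb E_\pi\sum_{h=1}^H r_h(s_h,a_h)$. The expert $\pi^E$ may be stochastic, history-dependent and suboptimal.

The learner receives $N$ independent expert trajectories and runs $K\ge2H$ episodes from the initial distribution. It never observes rewards. We write $\mathbb E_E$ for expectation under the expert and $\widehat{\mathbb E}_E$ for the average over the demonstrations. The **imitation gap** of $\hat\pi$ is $J_r(\pi^E)-J_r(\hat\pi)$.

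**Observation models.** In the *state–action model*, demonstrations include actions, and we set $x_h=(s_h,a_h)$ and $\bar A=1$. In the *state-only model*, demonstrations and rewards involve only states, and we set $x_h=s_{h+1}$ and $\bar A=A$. The state $s_{H+1}$ is a dummy.

**Regularized gap.** For $\alpha>0$ and $\omega\in(0,1)$, the objective of Zhou et al. (2026) with KL coefficient zero is
$$\mathcal L(\pi,r)=J_r(\pi^E)-J_r(\pi)-\frac\alpha2\sum_{h=1}^H\Big(\omega\,\mathbb E_E[r_h^2]+(1-\omega)\,\mathbb E_\pi[r_h^2]\Big).$$

**Function approximation.** The learner has classes $\mathcal F_h$ of functions $f(s,a)\in[-B,B]$, with $\mathcal F_{H+1}=\{0\}$. Write $V^f(s)=\max_af(s,a)$ and
$$\mathcal V_h=\operatorname{conv}\{V^f:f\in\operatorname{conv}\mathcal F_h\}.$$

**Definition 1 (Covers).** Let $\mathcal C_h\subseteq\operatorname{conv}\mathcal F_h$ be finite. Each notion below requires that every $f\in\mathcal F_h$ admit a distribution $\mu$ on $\mathcal C_h$ with the stated property.

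- *Hull $\kappa$-cover:* $\|\mathbb E_{c\sim\mu}c-f\|_\infty\le\kappa$.
- *Randomized $\kappa$-cover:* $\mathbb E_{c\sim\mu}\max_a|c(s,a)-f(s,a)|\le\kappa$ for every $s$.
- *Ordinary $\kappa$-cover:* the same, with $\mu$ a point mass.

**Remark 1.** Each notion implies the ones listed before it. The convex hull of $M$ functions has a hull $0$-cover of size $M$. Maurey's sampling argument turns a hull $\kappa$-cover into a randomized $2\kappa$-cover: take all averages of $k=\lceil2B^2\kappa^{-2}\log(2A)\rceil$ elements. Indeed, by Hoeffding's lemma, an average of $k$ draws from $\mu$ has expected maximal deviation over actions at most $B\sqrt{2\log(2A)/k}$. The logarithm of the cover size grows by a factor of at most $k$.

## 4 Forward Value Matching

The algorithm fixes $\hat\pi_1,\dots,\hat\pi_H$ in order and uses value functions as discriminators. Its tests at stage $h$ are functions of $x_h$:
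$$\mathcal G_h=\mathcal C_h\quad\text{(state–action)},\qquad \mathcal G_h=\{V^c:c\in\mathcal C_{h+1}\}\quad\text{(state-only)}.$$

It uses one of two regularizers. The *linear* regularizer is $\varphi(y)=-y$, for values in $[-B,0]$. The *quadratic* regularizer is $\varphi(y)=y^2/B$, for values in $[-B,B]$. For $u\ge0$ put
$$U_u^\pm(y)=y\pm u\,\varphi(y).$$

**Algorithm 1: Forward Value Matching**

*Input:* demonstrations, covers, $\varphi$ and $\lambda\in(0,1/4]$. Set $n=\lfloor K/(2H)\rfloor$, $\theta=\lambda/(5H)$, $\lambda_h=5\theta h$ and $\eta=\theta/(4B)$.

For $h=1,\dots,H$:

1. In the state-only model, collect $n$ triples $(s_i,a_i,s_i')$ by running $\hat\pi_{1:h-1}$ and then taking a uniform action.
2. Set $u=\lambda_{h-1}+3\theta$. For $t=1,\dots,n$:
   - Let $\mu_t(g)\propto\exp\big(\eta\sum_{j<t}z_j(g)\big)$ on $\mathcal G_h$.
   - Compute the response $\pi^t$ to $\mu_t$, described below.
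   - Run $\hat\pi_{1:h-1}$, act with $\pi^t$ at step $h$, and observe the resulting value $x^t$ of $x_h$.
   - Set $z_t(g)=\widehat{\mathbb E}_E[U_u^-(g)]-U_u^+(g(x^t))$.
3. Set $\hat\pi_h(\cdot\mid s)=\frac1n\sum_t\pi^t(\cdot\mid s)$.

*Return* the Markov policy $\hat\pi$.

**Phase I: One-step response.** Write $g_\mu=\mathbb E_{g\sim\mu}g$. In the state–action model, the response to $\mu$ is the greedy policy of $g_\mu$. In the state-only model, let $\Pi_h$ contain one deterministic greedy policy for each element of $\mathcal C_h$. The response maximizes, over $\pi\in\Pi_h$,
$$\frac An\sum_{i=1}^n\mathbf 1\{a_i=\pi(s_i)\}\;\mathbb E_{g\sim\mu}\,U^+_{\lambda_{h-1}+\theta}\big(g(s_i')\big).\tag{1}$$

**Phase II: Discriminator update.** Tests on which the learner trails the expert gain weight. The regularization increases by $5\theta$ per stage, and this increase absorbs that stage's sampling errors. The algorithm never plans over more than one step.

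## 5 Theoretical Analysis

**Assumption 1 (Convex Bellman completeness for $r$).** For every $h\in[H]$ and $V\in\mathcal V_{h+1}$, some $f\in\mathcal F_h$ satisfies $\|r_h+P_hV-f\|_\infty\le\zeta$.

If the classes are convex, it suffices to check $V=V^{f'}$ for $f'\in\mathcal F_{h+1}$, because the approximants can be averaged. **For convex classes, Assumption 1 is therefore ordinary Bellman completeness with inherent error $\zeta$.** The general form also covers some nonconvex classes (Remark 3).

Fix $\delta\in(0,1)$, and define
$$\iota=\log\frac{9H\max_h|\mathcal C_h|^2}{\delta},\qquad \mathcal E=\frac{BH^2\iota}{\lambda}\Big(\frac1N+\frac{\bar AH}{K}\Big)+H(\kappa+\zeta).$$
Throughout, $\mathcal O(\cdot)$ hides only universal constants.

**Theorem 1 (Imitation gap).** Suppose the classes take values in $[-B,0]$. Run Algorithm 1 with the linear regularizer. Use hull $\kappa$-covers in the state–action model and randomized $\kappa$-covers in the state-only model. With probability at least $1-\delta$, every reward $r\le0$ that satisfies Assumption 1 obeys
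$$J_r(\pi^E)-J_r(\hat\pi)\le3\lambda L+\mathcal O(\mathcal E),\qquad L:=-J_r(\pi^E).$$

The sign convention loses no generality. Suppose $|r_h|\le1$ and $|f|\le V_{\max}$, with $V_{\max}\ge1$. Subtract $1$ from $r_h$ for $h<H$, subtract $V_{\max}$ from $r_H$, and subtract $V_{\max}+H-h$ from $\mathcal F_h$ for $h\le H$. This preserves Assumption 1 and the gap, and gives $B,L=\mathcal O(V_{\max}+H)$.

**Corollary 1 (Sample complexity).** Given a bound $\bar L\ge L$, take $\lambda=\min\{1/4,\epsilon/(6\bar L)\}$. The gap is at most $\epsilon+\mathcal O(H(\kappa+\zeta))$ with
$$N=\mathcal O\Big(BH^2\iota\Big(\frac{\bar L}{\epsilon^2}+\frac1\epsilon\Big)\Big),\qquad K=\mathcal O\Big(\bar ABH^3\iota\Big(\frac{\bar L}{\epsilon^2}+\frac1\epsilon\Big)\Big).$$

**Remark 2 (Interpretation).** In a task with a unit penalty for failure, $L$ is the expert's failure probability. For the hull of $M$ functions in the state–action model, $\iota=\mathcal O(\log(HM/\delta))$, and the bounds do not depend on the numbers of states and actions. The eluder dimension of such a class can be of order $M$. In the state-only model, Remark 1 multiplies $\iota$ by $\widetilde{\mathcal O}(B^2H^2/\epsilon^2)$, so the bounds remain polynomial.

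**Theorem 2 (Fast regularized rates).** Suppose Assumption 1 holds for the zero reward. Run Algorithm 1 with the quadratic regularizer and ordinary $\kappa$-covers. With probability at least $1-\delta$, for all $h$ and $f\in\mathcal F_h$,
$$\mathbb E_E f-\mathbb E_{\hat\pi}f\le\frac\lambda B\big(\mathbb E_Ef^2+\mathbb E_{\hat\pi}f^2\big)+\mathcal O(\mathcal E).\tag{2}$$
In the state-only model, $V^f$ replaces $f$ in (2).

Now let $\mathcal R$ be any class of rewards with $r_h\in\mathcal F_h$. Put $\alpha_0=\alpha\min\{\omega,1-\omega\}$ and $\lambda=\min\{1/4,\alpha_0B/2\}$. On the same event,
$$\sup_{r\in\mathcal R}\mathcal L(\hat\pi,r)\le\mathcal O\Big(\Big(B+\frac1{\alpha_0}\Big)H^3\iota\Big(\frac1N+\frac{\bar AH}K\Big)+H^2(\kappa+\zeta)\Big).$$

**Corollary 2 (Near-optimal experts).** In the state–action model, suppose the classes are convex, symmetric about zero, and satisfy Assumption 1 for the zero reward. Suppose they contain the optimal action values $Q_h^\star$ of $r$. Let $\Delta=\max_\pi J_r(\pi)-J_r(\pi^E)$. Apply Theorem 2 to the classes $\mathcal F_h\cup\{(f-V^f)/2:f\in\mathcal F_h\}$. With probability at least $1-\delta$,
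$$J_r(\pi^E)-J_r(\hat\pi)\le3\lambda\Delta+\mathcal O(H\mathcal E).$$

For an optimal expert, $\lambda=1/4$ gives a $1/N+1/K$ rate, however the expert breaks ties.

**Remark 3 (Comparison with Zhou et al.).** If $0\in\mathcal R$, then $\sup_r\mathcal L(\hat\pi,r)$ is their saddle-point gap for the pair $(\hat\pi,0)$ at KL coefficient zero. Theorem 2 contains neither of their eluder dimensions and requires no closure under bonuses.

For example, take a rank-$d$ MDP whose features are an unknown member of a finite set $\Xi$. Let $\mathcal F_h$ contain the rewards and all $[-1,1]$-valued functions linear in some member of $\Xi$. The backup of every $[-1,1]$-valued function lies in $\mathcal F_h$, so Assumption 1 holds for the zero reward. Here $\iota$ is $\widetilde{\mathcal O}(d+\log|\Xi|)$ plus the log covering number of the rewards.

The comparison has costs. Our demonstration bound involves the value class and higher powers of $H$. We do not recover their saddle-point guarantee at a fixed positive KL coefficient.

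Algorithm 1 enumerates its covers. For linear classes this can be avoided.

**Theorem 3 (Efficient linear and kernel case).** Work in the state–action model. Let $\mathcal F_h=\{\langle w,\xi_h(\cdot,\cdot)\rangle:w\in\mathcal W_h\}$, where $\|\xi_h\|\le1$ and $\mathcal W_h$ is a closed convex subset of the radius-$R$ ball of a Hilbert space. At each stage, let $\pi^t$ be greedy for $\langle w_t,\xi_h\rangle$, and replace the weight update by
$$w_{t+1}=\operatorname{Proj}_{\mathcal W_h}\Big(w_t+\frac R{\sqrt n}\big(\widehat{\mathbb E}_E\,\xi_h-\xi_h(x^t)\big)\Big),\qquad w_1\in\mathcal W_h.$$
For every reward satisfying Assumption 1,
$$\mathbb E\big[J_r(\pi^E)-J_r(\hat\pi)\big]\le H\Big(\frac{2R}{\sqrt N}+\frac{5R}{\sqrt n}+2\zeta\Big).$$
The algorithm uses $nH$ projections and $\mathcal O(nH^2)$ greedy maximizations.

The final theorem shows that each ingredient is needed. A lower bound means that every algorithm has at least the stated expected gap on some member of the family.

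**Theorem 4 (Lower bounds).** Let $H\ge7$ and $M=2^{H-3}$. The families in (a)–(c) have two actions, one known reward, classes valued in $[-1,0]$, and deterministic experts with $L=0$. Demonstrations include actions.

There is a family with convex, exactly Bellman-complete classes, each the hull of at most $2M$ functions, such that:

- **(a)** if $K=0$ and $N\le M/16$, the gap is at least $1/8$;
- **(b)** if $N=0$ and $K\le M/16$, the gap is at least $7/8$.

On this family, Algorithm 1 attains gap $\mathcal O(H^3/N+H^4/K)$ with probability $0.99$. Moreover:

- **(c)** There is a family with exactly Bellman-complete, nonconvex classes of size at most $M$, on which the gap is at least $5/16$ whenever $N,K\le M/16$.
- **(d)** For every $N\ge1$, there is a horizon-one family with optimal experts on which the gap is at least $1/(8\sqrt N)$ for every $K$. Its class is complete and is the hull of fewer than $8N$ functions valued in $[-1,0]$.

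Part (d) shows that the $N^{-1/2}$ rate cannot be improved for general $L$. We do not claim that our powers of $H$ are optimal.

## 6 Proof Sketch

Consider the state–action model with convex complete classes and exact expectations. Write $D(X)=\mathbb E_EX-\mathbb E_{\hat\pi}X$. The learner's worst deficit at step $h$ is $b_h=\sup_{f\in\mathcal F_h}D(f)$.

Stage $h$ minimizes $b_h$ over the step-$h$ policy. Since $\mathcal F_h$ is convex, the minimax theorem lets the test move first, after which the learner can play greedily. The expert cannot do better than greedy at its own states, so
$$b_h=\sup_{f\in\mathcal F_h}\big[\mathbb E_Ef-\mathbb E_{\hat\pi}V^f\big]\le\sup_{f\in\mathcal F_h}D(V^f).$$

Completeness gives $D(r_h)+D(V^f)=D(r_h+P_hV^f)\le b_h$ for every $f\in\mathcal F_{h+1}$. Taking the supremum over $f$,
$$D(r_h)\le b_h-b_{h+1}.$$
The imitation gap is therefore at most $b_1-b_{H+1}$. This is nonpositive, because $b_{H+1}=0$ and both policies share the initial distribution.

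The argument uses no change of measure, which is why no coverage or eluder term appears. It also does not require the individual deficits to be small. Appendix A proves a regularized, finite-sample version of the same recursion.

## 7 Conclusion

A convex Bellman-complete class lets a learner imitate any expert without strategic exploration. In this setting, demonstrations and interaction together can be exponentially more useful than either alone. Regularization then provides fast rates, including for the true imitation gap. The optimal dependence on the horizon, and the optimal state-only rate for convex hulls, remain open.

## References

- F. Al-Hafez, D. Tateo, O. Arenz, G. Zhao, J. Peters. LS-IQ: Implicit reward regularization for inverse reinforcement learning. ICLR, 2023.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
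- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS, 2024.
- N. Golowich, A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. RLC, 2024.
- J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. ICLR, 2026.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- S. Li, D. Zhou, W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. ICLR, 2026.
- A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- Y. Song, J. A. Bagnell, A. Singh. Hybrid reinforcement learning from offline observation alone. ICML, 2024.
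- W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.
- U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.
- L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? arXiv:2607.29617, 2026.
- T. Xu, Z. Zhang, R. Chen, Y. Sun, Y. Yu. Provably and practically efficient adversarial imitation learning with general function approximation. NeurIPS, 2024.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
- H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## Appendix A: Proofs of Theorems 1 and 2

**Proof conventions.** By rescaling, take $B=1$. On the relevant range, both regularizers are convex and satisfy $y^2\le\varphi(y)\le|y|$. Hence, for $0\le u\le1/4$:

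- $U_u^+$ is convex and $U_u^-$ is concave;
- both are nondecreasing and $3/2$-Lipschitz;
- $|U_u^\pm(y)|\le5/4$ and $U_u^\pm(y)^2\le2\varphi(y)$.

For a function $X$ of the trajectory, define
$$D_u(X)=\mathbb E_E\,U_u^-(X)-\mathbb E_{\hat\pi}\,U_u^+(X).$$
For $X$ in the relevant range, this is nonincreasing in $u$. For a function $g$ of $x_h$, define
$$(\mathcal M_hg)(s)=\max_a\mathbb E[g(x_h)\mid s_h=s,a_h=a].$$
Thus $\mathcal M_hg=V^g$ in the state–action model, and $\mathcal M_hg=\max_aP_hg$ in the state-only model. Put
$$b_h=\max_{g\in\mathcal G_h}D_{\lambda_h}(g),\qquad e=\frac{4\iota}{\theta N}+\frac{16\bar A\iota}{\theta n}+3(\kappa+\zeta).$$
Since $n\ge K/(4H)$, we have $He=\mathcal O(\mathcal E)$. Finally, set $\mathcal G_{H+1}=\{0\}$, $\mathcal M_{H+1}0=0$ and $b_{H+1}=0$.

### A.1 Main Proofs

**Lemma 1 (One stage).** With probability at least $1-\delta$, for every $h\le H+1$,
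$$b_h\le\sup_{g\in\operatorname{conv}\mathcal G_h}D_{\lambda_{h-1}}(\mathcal M_hg)+e.$$
The event does not depend on the reward.

For the next lemma, write $\tilde r_h(x_h)=r_h(s_h,a_h)$ in the state–action model. In the state-only model, write $\tilde r_h(x_h)=r_{h+1}(s_{h+1})$, with $r_{H+1}=0$. For $g\in\operatorname{conv}\mathcal G_{h+1}$, let
$$g^\leftarrow(x_h)=\mathbb E[(\mathcal M_{h+1}g)(s_{h+1})\mid x_h].$$
This conditional expectation is the same under every policy.

**Lemma 2 (Propagation).** For $h\le H$ and $g\in\operatorname{conv}\mathcal G_{h+1}$:

1. $D_{\lambda_h}(\mathcal M_{h+1}g)\le D_{\lambda_h}(g^\leftarrow)$.
2. The function $\tilde r_h+g^\leftarrow$ is within $\kappa+\zeta$ of $\operatorname{conv}\mathcal G_h$ in sup norm. With ordinary covers, it is within $\kappa+\zeta$ of $\mathcal G_h$.

Work on the event of Lemma 1. Since $\lambda_0=0$ and $s_1$ has the same law under both policies, the two lemmas give
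$$b_1\le e,\qquad b_{h+1}\le\sup_{g\in\operatorname{conv}\mathcal G_{h+1}}D_{\lambda_h}(g^\leftarrow)+e.\tag{3}$$

**Proof of Theorem 1.** Here $D_u(X)=(1+u)\mathbb E_EX-(1-u)\mathbb E_{\hat\pi}X$. This is linear and $2$-Lipschitz in sup norm on all bounded $X$. By linearity, $D_{\lambda_h}\le b_h$ on $\operatorname{conv}\mathcal G_h$. Lemma 2 therefore gives, for every $g\in\operatorname{conv}\mathcal G_{h+1}$,
$$D_{\lambda_h}(\tilde r_h)+D_{\lambda_h}(g^\leftarrow)\le b_h+2(\kappa+\zeta).$$
Take the supremum over $g$ and use (3). Since $\tilde r_h\le0$ and $\lambda_h\le\lambda$,
$$D_\lambda(\tilde r_h)\le D_{\lambda_h}(\tilde r_h)\le b_h-b_{h+1}+e+2(\kappa+\zeta).$$

Sum over $h$. In the state-only model, the omitted term is $D_\lambda(r_1)=2\lambda\,\mathbb E\,r_1(s_1)\le0$. So in both models
$$(1+\lambda)J_r(\pi^E)-(1-\lambda)J_r(\hat\pi)\le(H+1)e+2H(\kappa+\zeta)\le3He.$$
Equivalently, $(1-\lambda)\big(J_r(\pi^E)-J_r(\hat\pi)\big)\le2\lambda L+3He$. The gap is thus at most $3\lambda L+4He$. ∎

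**Proof of Theorem 2.** Now $D_u$ is $3$-Lipschitz on $[-1,1]$-valued functions. Apply Lemma 2 with zero reward and ordinary covers. Then (3) gives
$$b_{h+1}\le b_h+3(\kappa+\zeta)+e\le b_h+2e,$$
so $b_h\le(2h-1)e$.

In the state–action model, every $f\in\mathcal F_h$ is within $\kappa$ of $\mathcal G_h$. Hence $D_\lambda(f)\le b_h+3\kappa\le2He$, which is (2). In the state-only model, the same argument applies to $V^f$ and $\mathcal G_{h-1}$ for $h\ge2$. For $h=1$, we have $D_\lambda(V^f)\le0$.

For the last claim, restore the scale $B$. The choice of $\lambda$ ensures $\lambda/B\le\alpha_0/2$. Therefore $\mathcal L(\hat\pi,r)\le\sum_hD_\lambda(r_h)=\mathcal O(H\mathcal E)$. Substitute $B/\lambda=\max\{4B,2/\alpha_0\}$. ∎

### A.2 Technical Lemmas

**Lemma 3 (Concentration).** Let $Y_1,\dots,Y_m$ be adapted, and fix $\gamma>0$ with $\gamma|Y_t|\le1$. With probability at least $1-2\exp(-\iota)$,
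$$\Big|\sum_t(Y_t-\mathbb E_{t-1}Y_t)\Big|\le\gamma\sum_t\mathbb E_{t-1}Y_t^2+\frac\iota\gamma.$$

When discussing stage $h$, we write $\mathbb E_\pi$ for running $\hat\pi_{1:h-1}$ and then the one-step policy $\pi$. Let $C=\max_h|\mathcal C_h|$.

**Lemma 4 (Response).** Fix $h$ and put $v=\lambda_{h-1}$. With probability at least $1-2C^2\exp(-\iota)$, the response $\pi_\mu$ to every distribution $\mu$ on $\mathcal G_h$ satisfies
$$\mathbb E_{g\sim\mu}\mathbb E_{\pi_\mu}U^+_{v+2\theta}(g)\ge\mathbb E_{\hat\pi}U_v^+(\mathcal M_hg_\mu)-\frac{4\bar A\iota}{\theta n}-3(\kappa+\zeta).$$

### A.3 Proof of Lemma 1

The case $h=H+1$ is trivial. Fix $h\le H$, and put $v=\lambda_{h-1}$ and $u=v+3\theta$. For a one-step policy $\pi$ and a level $q\ge0$, define
$$\widehat D_q(\pi,g)=\widehat{\mathbb E}_EU_q^-(g)-\mathbb E_\pi U_q^+(g),\qquad m(\pi,g)=\widehat{\mathbb E}_E\varphi(g)+\mathbb E_\pi\varphi(g).$$
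Then $\widehat D_{u\pm\theta}=\widehat D_u\mp\theta m$.

**Learner sampling error.** Condition on the demonstrations, the earlier stages, and the triples from Step 1. We have
$$\mathbb E_{t-1}z_t(g)=\widehat D_u(\pi^t,g),\qquad\mathbb E_{t-1}z_t(g)^2\le4m(\pi^t,g),\qquad\eta|z_t(g)|\le1.$$
Since $4\eta=\theta$, Lemma 3 and a union bound give, for all $g\in\mathcal G_h$,
$$\sum_tz_t(g)\ge\sum_t\widehat D_{u+\theta}(\pi^t,g)-\frac\iota\eta.\tag{4}$$

Let $Z_t=|\mathcal G_h|^{-1}\sum_g\exp\big(\eta\sum_{j\le t}z_j(g)\big)$. Using $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_{t-1}\frac{Z_t}{Z_{t-1}}=\mathbb E_{g\sim\mu_t}\mathbb E_{t-1}\exp(\eta z_t(g))\le\exp\Big(\eta\,\mathbb E_{g\sim\mu_t}\widehat D_{u-\theta}(\pi^t,g)\Big).$$
Dividing $Z_t$ by the product of these bounds gives a nonnegative supermartingale that starts at one. By Markov's inequality, with probability at least $1-\exp(-\iota)$,
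$$\log Z_n\le\eta\sum_t\mathbb E_{g\sim\mu_t}\widehat D_{u-\theta}(\pi^t,g)+\iota.\tag{5}$$
Also $\log Z_n\ge\eta\sum_tz_t(g)-\iota$ for each $g$. Since $\widehat D$ is affine in the policy, (4) and (5) yield
$$\max_g\widehat D_{u+\theta}(\hat\pi_h,g)\le\frac1n\sum_t\mathbb E_{g\sim\mu_t}\widehat D_{u-\theta}(\pi^t,g)+\frac{12\iota}{\theta n}.\tag{6}$$

**Expert sampling error.** The set $\mathcal G_h$ does not depend on the data. Apply Lemma 3 to the demonstrations with $\gamma=\theta/2$. For all $g\in\mathcal G_h$ and $q\in\{u-\theta,u+\theta\}$,
$$\big|(\widehat{\mathbb E}_E-\mathbb E_E)U_q^-(g)\big|\le\theta\,\mathbb E_E\varphi(g)+\frac{2\iota}{\theta N}.\tag{7}$$
Since $\lambda_h=u+2\theta$ and $u-2\theta\ge v$, this implies
$$D_{\lambda_h}(g)\le\widehat D_{u+\theta}(\hat\pi_h,g)+\frac{2\iota}{\theta N},\qquad\widehat{\mathbb E}_EU^-_{u-\theta}(g)\le\mathbb E_EU_v^-(g)+\frac{2\iota}{\theta N}.\tag{8}$$

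**Combining the bounds.** Whatever the expert does, $\mathbb E_E[g_\mu(x_h)\mid s_h]\le\mathcal M_hg_\mu(s_h)$. Concavity and monotonicity of $U_v^-$ give
$$\mathbb E_{g\sim\mu}\mathbb E_EU_v^-(g)\le\mathbb E_EU_v^-(\mathcal M_hg_\mu).$$
Combine this with the second part of (8) and with Lemma 4, noting that $u-\theta=v+2\theta$. For every $t$,
$$\mathbb E_{g\sim\mu_t}\widehat D_{u-\theta}(\pi^t,g)\le D_v(\mathcal M_hg_{\mu_t})+\frac{2\iota}{\theta N}+\frac{4\bar A\iota}{\theta n}+3(\kappa+\zeta).$$
Substituting into (6) and using the first part of (8) proves the inequality.

The events in (4), (5), (7) and Lemma 4 fail with total probability at most
$$(2C+1+4C+2C^2)\exp(-\iota)\le\delta/H.$$
None of them involves the reward. A union bound over stages completes the proof. ∎

### A.4 Proofs of the Remaining Lemmas

**Proof of Lemma 2.** Part 1 is Jensen's inequality conditional on $x_h$, applied to the concave $U^-$ under the expert and to the convex $U^+$ under the learner.

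For part 2 in the state–action model, $g\in\operatorname{conv}\mathcal F_{h+1}$ and $\tilde r_h+g^\leftarrow=r_h+P_hV^g$. By Assumption 1, this is within $\zeta$ of some $f\in\mathcal F_h$. Now apply the cover to $f$.

In the state-only model, the case $h=H$ involves only zero functions. For $h<H$, we have $g\in\mathcal V_{h+2}$, so $r_{h+1}+P_{h+1}g$ is within $\zeta$ of some $f\in\mathcal F_{h+1}$. The reward does not depend on the action. Maximizing over actions therefore shows that $\tilde r_h+g^\leftarrow$ is within $\zeta$ of $V^f$. The randomized cover supplies $\mu$ with $|\mathbb E_{c\sim\mu}V^c-V^f|\le\kappa$, and $\mu$ is a point mass for an ordinary cover. ∎

**Proof of Lemma 3.** For either sign,
$$\mathbb E_{t-1}\exp(\pm\gamma Y_t)\le\exp\big(\pm\gamma\mathbb E_{t-1}Y_t+\gamma^2\mathbb E_{t-1}Y_t^2\big).$$
Apply Markov's inequality to the two resulting supermartingales. ∎

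**Proof of Lemma 4.** In the state–action model, the response action $a$ satisfies $g_\mu(s,a)=\mathcal M_hg_\mu(s)$. Jensen's inequality gives the claim with no error terms.

In the state-only model, condition on the demonstrations and earlier stages. For $\pi\in\Pi_h$ and $g\in\mathcal G_h$, let
$$Y_i=A\,\mathbf 1\{a_i=\pi(s_i)\}\,U^+_{v+\theta}(g(s_i')).$$
Then $\mathbb EY_i=\mathbb E_\pi U^+_{v+\theta}(g)$, $\mathbb EY_i^2\le2A\,\mathbb E_\pi\varphi(g)$ and $|Y_i|\le5A/4$. Lemma 3 with $\gamma=\theta/(2A)$ gives, for all such pairs,
$$\mathbb E_\pi U_v^+(g)-\frac{2A\iota}{\theta n}\le\frac1n\sum_iY_i\le\mathbb E_\pi U^+_{v+2\theta}(g)+\frac{2A\iota}{\theta n}.$$
Average over $g\sim\mu$ and use that $\pi_\mu$ maximizes (1). For every mixture $\pi^\circ$ of policies in $\Pi_h$,
$$\mathbb E_{g\sim\mu}\mathbb E_{\pi_\mu}U^+_{v+2\theta}(g)\ge\mathbb E_{g\sim\mu}\mathbb E_{\pi^\circ}U_v^+(g)-\frac{4A\iota}{\theta n}.\tag{9}$$

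Since $g_\mu\in\mathcal V_{h+1}$, some $f\in\mathcal F_h$ is within $\zeta$ of $r_h+P_hg_\mu$. Draw $c$ from the randomized cover of $f$, and let $\pi^\circ$ play the greedy policy of $c$. At every state, its expected $f$-value is at least $V^f-2\kappa$. The reward does not depend on the action, so
$$\mathbb E_{\pi^\circ}[g_\mu(s_{h+1})\mid s_h]\ge\mathcal M_hg_\mu(s_h)-2(\kappa+\zeta).$$
Convexity, monotonicity and the $3/2$-Lipschitz property of $U_v^+$ bound the first term on the right of (9) below by $\mathbb E_{\hat\pi}U_v^+(\mathcal M_hg_\mu)-3(\kappa+\zeta)$. ∎

## Appendix B: Proofs of the Corollaries and Theorem 3

**Proof of Corollary 1.** The choice of $\lambda$ gives $3\lambda L\le\epsilon/2$ and $1/\lambda\le4+6\bar L/\epsilon$. Sufficiently large universal multiples of the stated budgets make the statistical term in Theorem 1 at most $\epsilon/2$. ∎

**Proof of Corollary 2.** We first check Assumption 1 for the enlarged classes. Consider a convex combination
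$$g=\sum_ip_if_i+\sum_jq_j(f_j'-V^{f_j'})/2,\qquad f_i,f_j'\in\mathcal F_{h+1}.$$
Put $\beta=\sum_ip_i+\frac12\sum_jq_j$. By convexity, some $f\in\mathcal F_{h+1}$ satisfies
$$V^g=\beta V^f-\tfrac12\sum_jq_jV^{f_j'}.$$
The absolute values of these coefficients sum to one. Since $\mathcal F_h$ is convex and symmetric, $P_hV^g$ is within $\zeta$ of $\mathcal F_h$. The same holds for convex combinations of such $V^g$. An ordinary cover of $\mathcal F_h$ yields one of the enlarged class with the same radius and at most twice the size.

Now apply (2) to $f=(Q_h^\star-V_h^\star)/2$. It lies in $[-B,0]$, so $f^2/B\le-f$. Every policy satisfies
$$\sum_h\mathbb E_\pi[V_h^\star-Q_h^\star]=\max_{\pi'}J_r(\pi')-J_r(\pi).$$
Let $\widehat\Delta$ denote this quantity for $\hat\pi$. Summing (2) over $h$ gives
$$\widehat\Delta-\Delta\le\lambda(\widehat\Delta+\Delta)+\mathcal O(H\mathcal E).$$
The imitation gap is $\widehat\Delta-\Delta$. Rearranging with $\lambda\le1/4$ proves the claim. ∎

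**Proof of Theorem 3.** Use $D=\mathbb E_E-\mathbb E_{\hat\pi}$, and redefine $b_h=\sup_{f\in\mathcal F_h}D(f)$. At stage $h$, put
$$p=\mathbb E_E\xi_h,\qquad\hat p=\widehat{\mathbb E}_E\xi_h,\qquad p_t=\mathbb E_{\pi^t}\xi_h,\qquad\nu_t=\xi_h(x^t)-p_t.$$
The gradients have norm at most $2$, and $\mathcal W_h$ has diameter at most $2R$. Projected gradient ascent with step $R/\sqrt n$ therefore has regret at most $4R\sqrt n$.

Write $p-p_t=(\hat p-\xi_h(x^t))+(p-\hat p)+\nu_t$. For every $w\in\mathcal W_h$, we obtain
$$\frac1n\sum_t\langle w-w_t,p-p_t\rangle\le e_h,$$
where
$$e_h=\frac{4R}{\sqrt n}+2R\|p-\hat p\|+R\Big\|\frac1n\sum_t\nu_t\Big\|-\frac1n\sum_t\langle w_t,\nu_t\rangle.$$
The $\nu_t$ are martingale differences with second moments at most one, and $\mathbb E\|p-\hat p\|^2\le1/N$. Hence $\mathbb Ee_h\le2R/\sqrt N+5R/\sqrt n$.

For $f_t=\langle w_t,\xi_h\rangle$, greediness gives $\langle w_t,p-p_t\rangle\le D(V^{f_t})$. Thus $b_h\le\sup_{f\in\mathcal F_h}D(V^f)+e_h$, and in particular $b_1\le e_1$.

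Assumption 1 gives $D(r_h)+\sup_{f\in\mathcal F_{h+1}}D(V^f)\le b_h+2\zeta$. Consequently
$$D(r_h)\le b_h-b_{h+1}+e_{h+1}+2\zeta,\qquad b_{H+1}=e_{H+1}=0.$$
Sum over $h$ and take expectations. ∎

## Appendix C: Proof of Theorem 4

In (a)–(c) we describe each class by its costs $c=-f$, for which the backup is $c\mapsto P_h\min_ac$. Actions are $0$ and $1$. The only cost is $1$, incurred at step $H$ in the absorbing failure state $\bot$. The gap is therefore the learner's failure probability. All hidden parameters are independent and uniform, and an average-case bound implies the claim for some member of the family.

Both families end in the same tree. At steps $h=3,\dots,H-1$, a tree state is a binary string $w$ of length $h-3$, and action $a$ appends a bit. At step $H-1$, the process moves to the success state $\top$ if $wa$ equals a hidden leaf $\ell\in\{0,1\}^{H-3}$. Otherwise it moves to $\bot$.

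If the demonstrations are independent of $\ell$, then
$$\Pr(\ell\text{ is reached in the }K\text{ training episodes or the evaluation episode})\le(K+1)/M.\tag{10}$$
To see this, run the learner in the MDP in which every leaf fails. It tries at most $K+1$ leaves, chosen independently of $\ell$. The real run agrees with this one until $\ell$ is tried.

### C.1 The Convex Family

The hidden parameters are the leaf $\ell$, a key $k\in\{0,1\}^{M-1}$ and an index $j\in[M]$.

- At step 1, the state $z$ is uniform on $[M-1]$. Action $k(z)$ leads to a state $o$.
- The other action leads to an ordered pair $(i_0,i_1)$. One uniformly chosen coordinate equals $j$, and the other is uniform on $[M]\setminus\{j\}$.
- At step 2, both actions at $o$ lead to the root of the tree. At a pair, action $a$ leads to $\bot$ if $i_a=j$, and to the root otherwise.

The expert plays $k(z)$, plays $0$ at $o$, and then follows $\ell$.

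Define $c_i((i_0,i_1),a)=\mathbf 1\{i_a=i\}$ and $c_i(o,a)=0$. The cost classes are the convex hulls of the following sets, each of size at most $2M$.

| Step | Generators |
|---|---|
| $1$ | $0$, $1$, and all indicators $\mathbf 1_{(z,a)}$ |
| $2$ | $0$, $1$, $c_1,\dots,c_M$ |
| $3,\dots,H-1$ | $1$, and all $1-\mathbf 1_{(w,a)}$ |
| $H$ | $\mathbf 1_\bot$ |

**Completeness.** The step-$H$ class contains the terminal cost. Its backup is $1-\mathbf 1_{(w,a)}$ with $wa=\ell$.

An element of a tree class is $1-y$, where $y\ge0$ is supported on tree pairs and $\sum y\le1$. Inside the tree, its backup is $1-y'$ with $y'(w,a)=\max_{a'}y(wa,a')$. This has the same form.

For an element of the step-3 class, let $v\in[0,1]$ be its minimum at the root. Its backup is $v+(1-v)c_j$, which lies in the step-2 class.

An element of the step-2 class is $v+\sum_i\mu_ic_i$, with $v,\mu_i\ge0$ and $\sum_i\mu_i\le1-v$. Its backup is $v+t\,\mathbf 1\{a\ne k(z)\}$, where
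$$t=\frac1{M-1}\sum_{i\ne j}\min\{\mu_i,\mu_j\}\le\frac{1-v}{M-1}.$$
Exactly $M-1$ pairs $(z,a)$ have $a\ne k(z)$, so the backup lies in the step-1 class.

Theorem 1 now applies with $B=1$, $L=\kappa=\zeta=0$, $\lambda=1/4$ and $\iota=\mathcal O(H)$. This gives the stated upper bound.

**Part (a).** The demonstrations are independent of $j$ and of the keys of unseen contexts. The evaluation context is unseen with probability at least $1/2$. The learner then misses its key with probability $1/2$. Given the learner's whole history, including the resulting pair, $j$ is equally likely to be either coordinate. The learner therefore moves to $\bot$ with probability $1/2$. The gap is at least $1/8$.

**Part (b).** Success requires reaching $\ell$. By (10) and $M\ge16$, this has probability at most $1/8$.

### C.2 The Nonconvex Family

At step 1, the state $z$ is uniform on $[M]$. The hidden key action $k(z)$ leads directly to the absorbing success state $\top$. The other action leads to a waiting state at step 2, and from there to the root of the tree. The expert plays the key and then always plays $0$.

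The cost class is $\{0\}$ at steps 1 and 2, and $\{\mathbf 1_\bot\}$ at step $H$. At a tree step, it consists of the functions $c_{w,a}$ that vanish at $\top$ and at $(w,a)$, and equal one elsewhere. Each class has at most $M$ elements.

The backup of $\mathbf 1_\bot$ is $c_{w,a}$ with $wa=\ell$. The backup of $c_{wa,a'}$ is $c_{w,a}$. Every step-3 function has minimum zero both at the root and at $\top$, so its backup is zero. The classes are thus exactly complete.

**Part (c).** The demonstrations are independent of $\ell$. With probability at least $7/8$, the evaluation context appears in neither the demonstrations nor the training episodes. The learner therefore enters the tree with probability at least $7/16$. By (10), it fails with probability at least $7/16-1/8=5/16$.

### C.3 The Square-Root Term

**Part (d).** Let $S$ be a power of two with $2N\le S<4N$. The state is uniform on $S$ points, and the actions are $\pm1$. Let $\mathcal F_1$ be the convex hull of the $2S$ functions $(-1\pm a\chi(s))/2$, where $\chi$ ranges over the Walsh characters.

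Draw $k\in\{\pm1\}^S$ uniformly. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $k$ have absolute sum at most $\sqrt S$. Hence
$$r(s,a)=\tfrac12\big(-1+a\,k(s)/\sqrt S\big)$$
belongs to $\mathcal F_1$, which is completeness at horizon one. The expert plays the optimal action $k(s)$.

Reward-free interaction reveals nothing about $k$. The evaluation state is absent from the demonstrations with probability at least $1/2$. The learner then errs with probability $1/2$ and loses $1/\sqrt S$. The gap is at least $1/(4\sqrt S)\ge1/(8\sqrt N)$. ∎
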